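# The Price of the Horizon: Minimax Sample Complexity of Open-Loop Motion Planning under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that must avoid obstacles with high probability, and does not know its noise distribution, has to rely on noise samples. We determine how the worst-case number of samples grows with the horizon $H$. We consider open-loop plans and known dynamics on $[-1,1]^d$. We assume that some plan is feasible with a small fixed margin in space and a factor-two margin in probability, and that trajectories with the same inputs separate by at most a factor $KL^k$ in $k$ steps. There are three regimes. For $L<1$, $O(\log H)$ samples suffice, and a bounded number suffices for time-invariant dynamics. For $L>1$ and large $H$, the sample complexity is $\Theta(qH^3\log L/\varepsilon)$ in every state dimension, where $q$ is the number of inputs and $\varepsilon$ is the tolerated risk. This lower bound already holds for scalar time-invariant systems. For $L=1$, over time-varying systems with $K\ge3$, the sample complexity is $H^{2d/(d+1)}$ up to logarithmic factors. This last rate beats the union bound over plans and is attained by a new multiscale estimator. The results concern data only: our planners search exhaustively.

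## 1. Introduction

Robots are often asked to reach a goal while keeping the probability of collision below a threshold. Their dynamics may be well modeled, while the disturbances are known only through recorded samples. Such samples are costly, so it matters how many are needed to find a safe plan.

Figueiredo et al. [1] recently gave a planner with formal guarantees for this problem, for general Lipschitz dynamics. It learns Wasserstein ambiguity sets, propagates them, and re-learns them from fresh data when they become too large. Their completeness theorem lets the amount of data tend to infinity. They name three limitations: the curse of dimensionality, the dependence on Lipschitz constants, and the need for a large dataset. This leaves a basic question open. Which of these costs belong to the method, and which must every planner pay?

In this paper, we answer this question in the minimax sense, for problems that are feasible with a margin. The answer depends on the rate $L$ at which trajectories can separate (Assumption 2).

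| Regime | Samples as $H\to\infty$ | Lower bound holds for |
|---|---|---|
| Contracting, $L<1$ | $O(\log H)$; $O(1)$ if time-invariant | – |
| Marginal, $L=1$ | $H^{2d/(d+1)}$, up to logarithms | time-varying systems, $K=3$ |
| Expanding, $L>1$ | $\Theta(qH^3\log L/\varepsilon)$ | scalar time-invariant systems, $K=1$ |

Checking one given plan takes only $O(H\log H)$ samples at fixed risk and confidence, so finding a plan can require far more data than verifying it. On the other hand, no planner needs a number of samples exponential in the dimension or in the horizon. The state dimension affects the horizon exponent only in the marginal regime, where the exponent is $1,\tfrac43,\tfrac32,\dots$ for $d=1,2,3,\dots$.

Our contributions are:

- A cubic lower bound for expanding systems, tight up to a universal constant for large $H$. It also holds for planar systems with additive noise.
- A lower bound for every $L\ge1/2$, tight up to logarithms in all parameters, for time-invariant systems of logarithmic dimension.
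- The exponent $2d/(d+1)$ for time-varying marginal systems. The upper bound is the main technical result of the paper.

**Related Works.** Wasserstein ambiguity sets are used for sampling-based planning in [1] and, for linear or feedback-linearizable dynamics, in [2]. Their radii are subject to the dimension-dependent rates of [3]. The scenario approach [4] and sample average approximation [5] instead bound the number of noise trajectories through the complexity of the decision. Ng and Jordan [6] reuse noise sequences across policies and obtain bounds polynomial in the horizon for Lipschitz models. Our Theorem 3 is an instance of the covering argument of [5, 6], and we claim no novelty for its method. To our knowledge, it was not known when that argument is tight for dynamical systems. We show that it is tight for $L>1$ and loses a power of $H$ for $L=1$ in fixed dimension.

Our lower bounds use Assouad's method [7] and the rare-atom distributions of [8]. They read many bits from one real number, as in lower bounds on the VC dimension of neural networks [9, 10]. Our estimator borrows the total-variance argument of [11] and the level-by-level corrections of multilevel Monte Carlo [12] and variance-reduced value iteration [13]. The energy argument in Lemma 9 was suggested by the "spread" potential used for the overhang problem in [14].

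## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\log^+=\max\{\log,0\}$. Vector norms and distances refer to the maximum norm, $u^{(i)}$ is the $i$-th coordinate of $u$, and $\mathrm{sat}$ is the projection onto $[-1,1]$. For a set $\mathcal S$, let $\mathcal S^\Delta=\{x:\operatorname{dist}(x,\mathcal S)<\Delta\}$.

**Two standard tools.** The first is McShane's theorem [15], applied to each coordinate and followed by saturation.

**Lemma 1 (Extension).** *A $1$-Lipschitz map from a subset of a metric space into $[-1,1]^d$ has a $1$-Lipschitz extension to the whole space, with values in $[-1,1]^d$.*

The second combines Theorems 4 and 10 of [16], the former applied to both tails.

**Lemma 2 (Empirical Bernstein bound).** *Let $Y$ take values in a known interval of length $b$. Let $\bar Y$ and $\hat\sigma^2$ be the mean and unbiased variance of $n\ge2$ independent copies. For $\iota>0$, set*
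$$U=\bar Y+\hat\sigma\sqrt{2\iota/n}+\frac{7b\iota}{3(n-1)}.$$
*If $\kappa\ge\sqrt{18\iota/n}$, then with probability at least $1-5e^{-\iota}$,*
$$\mathbb EY\le U\le \mathbb EY+\kappa\sqrt{\operatorname{Var}Y}+\kappa^2b. \tag{1}$$

## 3. Problem Formulation

Consider the system
$$x_{k+1}=f_k(x_k,u_k,\omega_k),\qquad x_0\sim\mathbb P_0,\quad \omega_k\sim\mathbb P_\omega,$$
with states in $\mathcal X=[-1,1]^d$ and controls in $\mathcal U=[-1,1]^q$. The noise takes values in an arbitrary measurable space. The maps $f_k$ are known and measurable. The system is *time-invariant* if they do not depend on $k$.

**Assumption 1 (Data).** The variables $x_0,\omega_0,\omega_1,\dots$ are independent. Their laws are unknown, and the planner receives $N$ independent samples from $\mathbb P_0\otimes\mathbb P_\omega$.

**Assumption 2 (Growth).** There are $K\ge1$ and $L>0$ such that any two trajectories, started anywhere at any time $s$ and driven by the same controls and noise, satisfy
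$$\|x_t-x_t'\|\le KL^{t-s}\|x_s-x_s'\|\qquad (t\ge s).$$
Moreover, each $f_k$ is $K$-Lipschitz in $u$.

A system with joint Lipschitz constant $L$, as in [1], satisfies this with $K=\max\{1,L\}$. Assumption 2 is finer, since it separates transient amplification $K$ from sustained growth $L$.

Given measurable obstacle and target sets $\mathcal O,\mathcal T\subseteq\mathcal X$, the risk of a plan $\mathbf u\in\mathcal U^H$ is
$$\mathrm{Risk}(\mathbf u)=\max\Big\{\max_{k\in[H]}\mathbb P(x_k\in\mathcal O),\ \mathbb P(x_H\in\mathcal X\setminus\mathcal T)\Big\}.$$
We define $\mathrm{Risk}_\Delta$ in the same way, using $\mathcal O^\Delta$ and $(\mathcal X\setminus\mathcal T)^\Delta$. Fix $\Delta,\varepsilon,\beta\in(0,1)$. The laws $(\mathbb P_0,\mathbb P_\omega)$ are *feasible* if some plan has $\mathrm{Risk}_\Delta\le\varepsilon/2$.

**Problem 1 (Planning from finite data).** Given $(f_k)$, $\mathcal O$, $\mathcal T$ and $H$, design a possibly randomized planner that maps the data to a plan or declines, and that is

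- *correct*: for all laws, it returns a plan of risk above $\varepsilon$ with probability at most $\beta$;
- *complete*: for all feasible laws, it declines with probability at most $\beta$.

Let $N^\star(H)$ be the least $N$ for which this is possible on every instance with parameters $(d,q,K,L,H)$.

This is the problem of [1] with a common risk threshold, a prescribed horizon and finite data. By Markov's inequality, our notion of feasibility implies their robust feasibility assumption for any $\rho$-Wasserstein radius below $\Delta(\varepsilon/2)^{1/\rho}$. Our hard instances therefore satisfy that assumption.

## 4. The Sample Complexity of Planning

We first give a simple planner, then show when it is optimal, and finally treat the case in which it is not. Appendix A specifies the algorithms and Appendix B contains all proofs.

### 4.1 Planning with Shared Rollouts

Algorithm 1 evaluates all plans from a grid on the same noise sequences. Let $G=\sum_{i<H}L^i$. Let the *memory* $M$ be the least positive integer with $2KL^M\le\Delta/4$, or $H$ if there is no such integer up to $H$.

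**Theorem 3 (Dimension-free upper bound).** *Under Assumptions 1 and 2, Algorithm 1 solves Problem 1 with*
$$N=M\left\lceil\frac{32}{\varepsilon}\Big(qM\log\Big(1+\frac{4K^2G}{\Delta}\Big)+\log\frac{4H}{\beta}\Big)\right\rceil .$$
*For time-invariant systems, $\log(4H/\beta)$ can be replaced by $\log(4M/\beta)$.*

Neither the state dimension nor the noise dimension appears. For $L<1$, both $M$ and $G$ are bounded in $H$. The bound is $O(H^2\log H)$ for $L=1$ and $O(qH^3\log L/\varepsilon)$ for $L>1$.

### 4.2 Lower Bounds for Every Planner

Define the *effective horizon* by $H_L=\min\{H,1/\log(1/L)\}$ if $L<1$, and $H_L=H$ otherwise.

**Theorem 4 (Lower bounds).** *There are universal constants $c,C>0$ such that the following holds for $\varepsilon,\beta\le1/16$. All the systems below are time-invariant, jointly Lipschitz, have a known initial state, and satisfy Assumption 2 with $K=1$.*

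*(a) Let $L\ge1/2$, $H\ge4$ and $\Delta\le1/8$. There is a system with $d\le C\log\big(2+qH_L(1+\log^+L)\big)$ on which Problem 1 requires*
$$N\ge\frac c\varepsilon\Big(qH_L^2\,(1+H\log^+L)+H_L\log\frac1\beta\Big).$$

*(b) Let $L>1$ and $\Delta\le\zeta^2/2$, where $\zeta=(\sqrt L-1)/(\sqrt L+1)$. For all $H\ge H_0(L,q)$, there is a system with scalar state and scalar noise on which Problem 1 requires*
$$N\ge c\,qH^3\log L/\varepsilon .$$
*The same bound holds for a planar system of the form $x_{k+1}=g(x_k,u_k)+\omega_k$.*

Part (a) matches the time-invariant bound of Theorem 3 up to a power of $\log(2KH_L/\Delta)$.

The three factors of $H$ have separate origins. A rare disturbance has $\Theta(H)$ opportunities to occur, and the state remembers which one did. The plan then supplies $\Theta(H)$ controls. Finally, expansion makes $\Theta(H\log L)$ bits of each control coordinate relevant. Each rare disturbance reads a different bit, and the planner must have seen most of these disturbances to set the bits correctly.

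### 4.3 Marginal Systems

When $L=1$, a state of fixed dimension can distinguish many disturbances only at a small spatial scale. The consequences of telling them apart are then small too. They can nevertheless accumulate over time, which leads to a fractional exponent.

**Theorem 5 (Marginal regime).** *Let $L=1$ and fix $d,q,K,\Delta,\varepsilon,\beta$. There are $c,C>0$, depending on these parameters, such that for all large $H$:*

*(a) Under Assumptions 1 and 2, Algorithm 2 solves Problem 1 with $N\le C\,H^{2d/(d+1)}\log^7H$.*

*(b) If $K\ge3$, $\Delta\le1/32$ and $\varepsilon,\beta\le1/16$, there is a time-varying system on which Problem 1 requires $N\ge c\,H^{2d/(d+1)}$.*

For the lower bound, we repeat a small version of the previous construction in rounds of length about $h$. We use $d-1$ coordinates to distinguish $h$ disturbances at spacing $a$, which needs $h\lesssim a^{-(d-1)}$. The last coordinate adds up rewards of size $a$. Their total variance stays bounded if $a^2H/h\lesssim1$. Learning which rewards are favorable takes about $(Ha)^2$ samples, and the two constraints allow $a\asymp H^{-1/(d+1)}$.

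For the upper bound, we estimate transition operators on dyadic time blocks. A short block depends on few controls, so its estimate needs only a small union bound. A long block combines the estimates of its two halves and spends data only on a small correction.

Two further ideas give the exact exponent. First, we approximate the risk-to-go accurately only on states whose risk is close to the current risk (Lemma 8). This typically saves one dimension. Second, the saving fails when a large part of the state space has nearly the same risk. But the risk-to-go is a bounded martingale, so it cannot fluctuate for long at such crowded levels. Lemma 9 turns this fact into a reserve that pays for the resulting errors.

### 4.4 The Trichotomy

Theorems 3–5 give the main result. For $L>1$ and $d>1$, we add inert coordinates to the scalar system of Theorem 4(b).

**Theorem 6 (Trichotomy).** *Fix $d,q\ge1$, $K\ge3$, $\varepsilon,\beta\le1/16$ and $\Delta\le1/32$. If $L>1$, assume also $\Delta\le\zeta^2/2$. Over possibly time-varying systems,*
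$$\lim_{H\to\infty}\frac{\log(1+N^\star(H))}{\log H}=
\begin{cases}0,&L<1,\\[2pt] \dfrac{2d}{d+1},&L=1,\\[6pt] 3,&L>1.\end{cases}$$
*For $L>1$ and large $H$, $N^\star(H)$ is within universal constant factors of $qH^3\log L/\varepsilon$.*

## 5. Limitations

These are worst-case results, and a particular robot may need far fewer samples. Both planners enumerate plans. We claim no computational efficiency and report no experiments.

The cubic bound uses controls with $\Theta(H)$ bits of precision. If each input is restricted to $2^p$ values, the proof of Theorem 3 gives $O\big(H(qpH+\log(H/\beta))/\varepsilon\big)$ instead.

Theorem 5 leaves a polylogarithmic gap, and its constants depend on $d$. Its lower bound uses time-varying dynamics and $K>1$. We do not determine the marginal exponent in fixed dimension for time-invariant systems, or for $K=1$. Feedback policies and constraints on the probability of failure along the whole trajectory are not treated.

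## 6. Conclusion

For open-loop planning with a feasibility margin, the worst-case need for noise samples is polynomial in the horizon, with exponent $0$, $2d/(d+1)$ or $3$. The exponential cost of learning a distribution in Wasserstein distance is avoidable, whereas the cubic cost of expanding dynamics is not. In particular, a feedback law that makes a time-invariant system contracting removes the dependence of the data requirement on the horizon.

---

## A. Algorithms

A *constraint* is one of the $H+1$ pairs $(k,\mathcal S)$ of a time and a forbidden set that appear in the definition of the risk.

We use one consequence of Assumption 2 repeatedly. If a trajectory is displaced by at most $\delta$ after each step, every state moves by at most $KG\delta$. This follows by removing the displacements one at a time. In particular, changing every control by at most $\delta$ moves every state by at most $K^2G\delta$.

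### A.1 Algorithm 1: Shared Rollouts

1. Choose a control grid with covering radius $\Delta/(4K^2G)$ and at most $(1+4K^2G/\Delta)^q$ points.
2. Split the data into $n=N/M$ groups of size $M$.
3. For each grid plan, constraint $(k,\mathcal S)$ and group, simulate a state $\tilde x_k$. If $k\le M$, start from the group's first initial state and use its first $k$ noise values. Otherwise, start from the origin at time $k-M$ and use all $M$ noise values.
4. Return a grid plan for which, for every constraint, the frequency of $\{\operatorname{dist}(\tilde x_k,\mathcal S)\le\Delta/4\}$ is at most $3\varepsilon/4$. Decline if there is none.

### A.2 Algorithm 2: Multiscale Estimation

Here $L=1$ and $H$ is large. In this section and in B.4, constants $c,C$ depend only on $d,q,K,\Delta,\varepsilon,\beta$.

**Normalization.** Prepend a step that sends every state to the sampled $x_0$. The noise is then the pair $(x_0,\omega)$, and the initial state is the origin. For each constraint $(k,\mathcal S)$, replace the dynamics after time $k$ by the identity. Pad the horizon to a power of two, still denoted $H$. Assumption 2 is preserved.

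**Scales.** Let $\Lambda=4K/\Delta$, $\tau_j=2^j$ and $A_j=70\Lambda\,\tau_j^{-1/d}$. Let $J$ be the least integer with $5(H/\tau_J)A_J\le\varepsilon/4$, and set $a=\tau_J^{-1/d}$. Then
$$c/H\le a^{d+1}\le1/H,\qquad \sqrt H\le\tau_J\le CH^{d/(d+1)}\le H. \tag{2}$$
A *block of scale $j$* is a time interval $[s,t)$ with $t-s=\tau_j$ and $s$ a multiple of $\tau_j$. Set $\kappa_j=\eta\,\tau_j/\tau_J$, where $\eta=c/\log^2H\le1$ is fixed in B.4.

**Finite chain.** Restrict the controls to a grid, and round the state to a grid containing the origin after every step. Both grids have covering radius $a\Delta/(4K^2H)$ and at most $H^C$ points. Let $\varphi(x)$ equal $1$ if $\operatorname{dist}(x,\mathcal S)\le\Delta/4$, equal $0$ if this distance is at least $\Delta/2$, and be linear in the distance in between.

**Tables.** A *table of scale $j$* consists of a default value and an ordered list of at most $\tau_j(1+\log_2(1/a))$ dyadic subcubes of $\mathcal X$, each with a value. The cubes have half-side at least $a$, and all values are multiples of $a$ in $[-3,3]$. A table maps $x$ to the value of the first listed cube containing $x$, or to the default if there is none. The set $\mathcal F_j$ of tables satisfies $\log|\mathcal F_j|\le C\tau_j\log^2H$.

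**Data.** Each scale $j\le J$ receives its own $n_j=\lceil18\iota_j/\kappa_j^2\rceil$ noise sequences of length $\tau_j$. Here $\iota_j=C_0\tau_j\log^2H$ for a large constant $C_0$. All blocks of one scale share these sequences.

Fix a block, its controls and a starting state $x$. For a function $\Phi$ of the grid states visited in the block, let $U_j(\Phi)$ be the bound of Lemma 2. It is computed from the $n_j$ rollouts, with $\iota=\iota_j$ and $b=\max\Phi-\min\Phi$.

**Recursion.** For a one-step block $B=[s,s+1)$ and $F\in\mathcal F_0$, set $\hat E_BF(x)=U_0(F(x_{s+1}))$. For a block $B=[s,t)$ of scale $j+1$ with halves $B_1=[s,m)$ and $B_2=[m,t)$, and for $F\in\mathcal F_{j+1}$, set
$$\hat E_BF(x)=\min_{F_1,F_2\in\mathcal F_j}\big\{\hat E_{B_1}F_1(x)+U_{j+1}(\Phi)\big\}, \tag{3}$$
where
$$\Phi=\max\big\{(\hat E_{B_2}F_2-F_1)(x_m)+(F-F_2)(x_t),\ -7A_j\big\}.$$

**Output.** For each grid plan and constraint, compute
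$$\hat V=\min\Big\{F^{(0)}(0)+\sum_{B=[s,t)}\max_x\big(\hat E_BF^{(t)}-F^{(s)}\big)(x)+\max_x\big(\varphi-F^{(H)}\big)(x)\Big\}. \tag{4}$$
The sum is over the blocks of scale $J$, and the maxima are over grid states. The minimum is over tables $F^{(0)},F^{(\tau_J)},\dots,F^{(H)}\in\mathcal F_J$. Return a grid plan with $\hat V\le\varepsilon$ for every constraint, and decline if there is none.

## B. Proofs

### B.1 Proof of Theorem 3

By the choice of $M$, the simulated state $\tilde x_k$ can be coupled with $x_k$ so that $\|\tilde x_k-x_k\|\le\Delta/4$. Hence the probability $p$ of the tested event is at least $\mathbb P(x_k\in\mathcal S)$. Rounding a plan to the grid moves its states by at most $\Delta/4$. So for the rounding of a plan with $\mathrm{Risk}_\Delta\le\varepsilon/2$, every tested event has $p\le\varepsilon/2$.

By the multiplicative Chernoff bounds, a test with $p>\varepsilon$ passes with probability at most $e^{-n\varepsilon/32}$. A test with $p\le\varepsilon/2$ fails with probability at most $e^{-n\varepsilon/24}$.

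Each test involves at most $M$ controls, so there are at most $(H+1)(1+4K^2G/\Delta)^{qM}$ distinct tests. For a time-invariant system, the tests with $k>M$ do not depend on $k$, and the factor $H+1$ can be replaced by $2(M+1)$. A union bound gives correctness and completeness. ∎

### B.2 Proof of Theorem 4

**Auxiliary result: guessing signs.** Let the noise alphabet be $\Omega=\{\circ\}\cup([D]\times\{\pm1\})$. For $\sigma\in\{\pm1\}^D$ and $p,\theta\in(0,1]$, let $\mathbb P_\sigma$ give mass $1-p$ to $\circ$ and mass $p(1+\theta s\sigma_j)/(2D)$ to $(j,s)$.

**Lemma 7.** *Let $\beta\le1/16$ and suppose that every $\mathbb P_\sigma$ is feasible. Suppose that a fixed map from plans to $\{\pm1\}^D$ sends every plan of risk at most $\varepsilon$ under $\mathbb P_\sigma$ to a vector that differs from $\sigma$ in at most $D/4$ places. Then Problem 1 requires $N>D/(32p\theta^2)$.*

*Proof.* A solution to Problem 1 yields an estimator of $\sigma$ that makes more than $D/4$ errors with probability at most $2\beta\le1/8$.

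Suppose that $N\le D/(32p\theta^2)$. If $\sigma$ and $\sigma'$ differ in one place, the Hellinger affinity of $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ is
$$1-\tfrac pD\big(1-\sqrt{1-\theta^2}\big)\ge1-p\theta^2/D .$$
Their $N$-fold products are thus within total variation distance $\sqrt{2Np\theta^2/D}\le1/4$. For uniformly random $\sigma$, each sign is therefore wrong with probability at least $3/8$. The fraction of errors then exceeds $1/4$ with probability at least $1/6$, a contradiction. ∎

**A machine that reads one bit.** Fix $h\ge1$ and $\ell\ge1$. Let
$$n_b=\lfloor\log_2(1+\ell^h)\rfloor\ge(1+h\log_2\ell)/3 .$$
Label $2^{n_b}$ equally spaced points of $[-1,1]$, including the endpoints, by the vectors in $\{\pm1\}^{n_b}$. Let $\mathrm{bit}_b$ be the linear interpolation of the $b$-th entries of the labels. Its Lipschitz constant is at most $2^{n_b}-1\le\ell^h$.

Let $D=hqn_b$, and identify $j\in[D]$ with a triple $(t,i,b)\in[h]\times[q]\times[n_b]$. The machine stores a symbol $\mu\in\Omega$, initially $\circ$.

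- During its first $h$ steps it *listens*: if $\mu=\circ$, it replaces $\mu$ by the current noise.
- During the next $h$ steps it *reads*: if $\mu=((t,i,b),s)$, then at the $t$-th of these steps it computes the output $Y=s\,\mathrm{bit}_b(u^{(i)})$ from the current control. If $\mu=\circ$, then $Y=1$.

The run fails if and only if $Y\le0$.

Take $\theta=1$ and $p=8\varepsilon/h\le1/2$. A symbol other than $\circ$ is stored with probability $\pi=1-(1-p)^h\ge4\varepsilon$, and its index $j$ is then uniform. The plan that encodes $\sigma$ has $Y=1$ almost surely.

Decode a plan by the signs of its $D$ bit values, counting zero as positive. Its failure probability is at least $\pi$ times its fraction of wrong signs. By Lemma 7, any realization of the machine with margin $\Delta$ requires
$$N>\frac{qh^2n_b}{256\,\varepsilon}. \tag{5}$$

For the confidence term, consider $\sigma=\pm(1,\dots,1)$. Under both laws, the data consist only of $\circ$ with probability $(1-p)^N\ge e^{-2pN}$. No plan has risk at most $\varepsilon$ under both laws. Hence $2\beta\ge e^{-2pN}/2$, which gives
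$$N\ge\frac{h\log(1/\beta)}{32\,\varepsilon}. \tag{6}$$

It remains to realize the machine. In both parts we define $f$ on a set containing all reachable triples $(x,u,\omega)$, and check that on this set
$$\|f(x,u,\omega)-f(x',u',\omega')\|\le\max\{L\|x-x'\|,\|\omega-\omega'\|\}+\|u-u'\|. \tag{7}$$
The right side is a metric. Lemma 1 therefore extends $f$ everywhere while preserving (7), and Assumption 2 holds with $K=1$.

**Part (a).** Let $\lambda=\min\{L,1\}$, $\ell=\max\{L,1\}$ and $h=\max\{1,\lfloor H_L/4\rfloor\}$. Then $3h+1\le H$, $h\ge H_L/8$ and $\lambda^{3h}\ge1/8$.

Give the machine a clock $k\in\{0,\dots,3h\}$ and a register $y\in[-1,1]$, initially $\ell^{-h}$. The reading step sets $y=\ell^{-h}s\,\mathrm{bit}_b(u^{(i)})$. Each of the last $h$ steps applies $y\mapsto\mathrm{sat}(\ell y)$. Thus $y=Y$ at time $3h$.

Encode $\Omega$ by distinct vertices of a cube $\{\pm1\}^w$. Encode the pairs $(k,\mu)$ by distinct vertices $v(k,\mu)\in\{\pm1\}^{d-1}$, which is possible with $d$ as in the statement. The state is
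$$x=\lambda^k\,(v(k,\mu),\,y).$$
States with $k=3h$ are mapped to the origin, which is a fixed point.

We check (7) in four cases.

- If $\omega\ne\omega'$, the right side is at least $2$, the diameter of $\mathcal X$.
- If $(k,\mu)\ne(k',\mu')$, the states are at distance $\lambda^k+\lambda^{k'}$. Their images are at distance at most $\lambda^{k+1}+\lambda^{k'+1}$.
- If one state is the origin, the same argument applies without the terms in $k'$.
- Otherwise only the registers and controls differ. The update is $\lambda\ell=L$-Lipschitz in the state and $1$-Lipschitz in $u$.

Let $\mathcal O$ consist of the encoded states with $k=3h$ and $y\le0$. Let $\mathcal T$ be the open ball of radius $1/8$ around the origin. A run meets $\mathcal O$ exactly when $Y\le0$. A run with $Y=1$ stays at distance at least $1/8$ from $\mathcal O$ and ends at the origin. So (5) and (6) apply and prove (a).

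**Part (b).** Let $\ell=\sqrt L$, $h=\lfloor H/4\rfloor$ and $\delta=\ell^{-h}$. Represent $\circ$ by $z_\circ=1/2$, and the other symbols by points $z_\mu\in[-1/2,0]$ with spacing at least $\gamma=1/(4D)$. These points are also the noise values. Since $\delta$ decays exponentially in $H$ and $\gamma$ only polynomially, for large $H$,
$$4\delta\le\gamma,\qquad \frac{\gamma+2\delta}{\gamma-2\delta}\le\ell. \tag{8}$$

We first define a time-varying scalar system started at $z_\circ$.

1. For $h$ steps, $z_\circ\mapsto\omega$, and the other points $z_\mu$ are fixed.
2. For $h$ steps, the states are $z_\mu+\delta y$ with $|y|\le1$. The $t$-th step replaces $y$ by $s\,\mathrm{bit}_b(u^{(i)})$ if $\mu=((t,i,b),s)$, and by $1$ if $\mu=\circ$. It leaves the other states unchanged.
3. One step maps $z_\mu+\delta y$ to $\delta y$.
4. The next $h$ steps apply $z\mapsto\mathrm{sat}(\ell z)$, and the remaining steps are the identity.

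The final state is $Y$. Each step satisfies (7) with $\ell$ in place of $L$. In phase 1, this follows from $|\omega-z_\mu|\le|z_\circ-z_\mu|$ for $\mu\ne\circ$. In phases 2 and 3, it follows from (8) for different symbols, and from the Lipschitz bound on $\mathrm{bit}_b$ for equal symbols. In phase 4 it is immediate.

To remove the dependence on time, encode $(k,z)$ as
$$x=\tfrac12\ell^{k-H}(1+\zeta^2z),$$
and make the states with $k=H$ fixed points. For equal $k$, (7) holds with constant $\ell^2=L$. For $k<k'$, we have $\ell^{k'}+\ell^k\le(\ell^{k'}-\ell^k)/\zeta$. With $\varrho=\frac12\ell^{-H}(\ell^{k'}-\ell^k)$, the states are therefore at distance at least $(1-\zeta)\varrho$, and their images are at distance at most $\ell(1+\zeta)\varrho$. The ratio is $\ell^2=L$, so (7) holds.

Take $\mathcal O=\emptyset$ and $\mathcal T=(1/2,1]$. A run fails exactly when $Y\le0$, and $Y=1$ has margin $\zeta^2/2$. So (5) gives the claim.

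For additive noise, use the state $(x,v)$ with $v_0=z_\circ$ and the dynamics
$$(x,v)\mapsto(f(x,u,v),0)+(0,\omega).$$
By (7), this map is $L$-Lipschitz in the state. The machine now hears $h-1$ noise values instead of $h$, and $1-(1-p)^{h-1}\ge4\varepsilon$ for $h\ge3$. Hence (5) still holds. ∎

### B.3 Proof of Theorem 5(b)

**Dimension one.** Use $D=\theta=1$, $p=8\varepsilon/(H-1)$ and the points $z_\circ=1$, $z_+=0$, $z_-=-1$. Listen for $H-1$ steps as in phase 1 above. Then map $z_s\mapsto su^{(1)}/2$ and $z_\circ\mapsto1/2$. Take $\mathcal O=\emptyset$ and $\mathcal T=(0,1]$. These maps are $1$-Lipschitz in the state and the control, and they extend by Lemma 1. Lemma 7 gives $N>(H-1)/(256\varepsilon)$.

**Construction for $d\ge2$.** Set
$$h=\Big\lceil\frac{16}\varepsilon H^{\frac{d-1}{d+1}}\Big\rceil,\qquad a=\tfrac18(2h)^{-\frac1{d-1}},\qquad R=\Big\lfloor\frac H{2h+1}\Big\rfloor .$$
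Then $a^2R\le\varepsilon/2048$ and $a\ge cH^{-1/(d+1)}$. For large $H$, also $aR\ge1$ and $hR\ge H/6$.

Let $D=h$. Write the state as $(z,y)\in[-1,1]^{d-1}\times[-1,1]$. Let $z_\circ=(\frac12,\dots,\frac12)$, and represent the other $2h$ symbols by points $z_\mu\in[-\frac12,0]^{d-1}$ at mutual distance at least $4a$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^{d-1}$.

The system starts at $(z_\circ,0)$, performs $R$ rounds, and then stays still. Each round has three phases.

1. For $h$ steps, $z_\circ\mapsto z_\omega$, and the other $z_\mu$ are fixed. For each $\omega$ this map is $1$-Lipschitz, and we extend it by Lemma 1.
2. At the $j$-th of the next $h$ steps,
$$z\mapsto z+u^{(1)}\sum_{s=\pm1}s\,\big(a-\tfrac12\|z-z_{(j,s)}\|\big)_+\,\mathbf e .$$
3. One step maps $(z,y)$ to $(z_\circ,\mathrm{sat}(y+g(z)))$. Here $g$ is $1$-Lipschitz, $g(z_\circ)=0$, and $g(z_\mu+av\mathbf e)=av$ for $\mu\ne\circ$ and $|v|\le1$. Such a $g$ exists by the spacing and Lemma 1.

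**Assumption 2.** Each bump in phase 2 is supported on a ball of radius $2a$, and the step maps that ball into itself. The balls have disjoint interiors, and each is used once per round. Any composition of phase-2 steps is therefore the identity plus a sum of disjointly supported $\frac12$-Lipschitz bumps. It is thus $\frac32$-Lipschitz.

Two trajectories at initial distance $\varrho$ therefore differ by at most $\frac52\varrho$ up to the end of the current round. After that, their $z$-components agree and their $y$-distance cannot grow. Every step is $1$-Lipschitz in $u$. So Assumption 2 holds with $K=3$ and $L=1$.

**Reduction to guessing signs.** Let $p=1/h$, $\pi=1-(1-p)^h\ge1/2$ and $\theta=1/(2\pi aR)\le1$. Write $u_{r,j}$ for the first control coordinate at step $j$ of phase 2 in round $r$.

Before saturation, round $r$ adds $a\,s\,u_{r,j}$ to $y$ if $(j,s)$ was stored, and $0$ if nothing was stored. These increments are independent and bounded by $a$. The partial sums of their means lie in $[-\frac12,\frac12]$, and their total mean is $\bar c/2$, where
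$$\bar c=\frac1h\sum_j\sigma_j\bar u_j,\qquad \bar u_j=\frac1R\sum_ru_{r,j}.$$
By Kolmogorov's inequality, all centered partial sums are at most $1/32$ in absolute value, except with probability $1024a^2R\le\varepsilon/2$. On that event there is no saturation, and $|y_H-\bar c/2|\le1/32$.

Take $\mathcal O=\emptyset$ and $\mathcal T=\{y>7/16\}$. The plan $u_{r,j}=\sigma_j$ has $\bar c=1$, so $\mathbb P_\sigma$ is feasible with margin $1/32$. Conversely, a plan of risk at most $\varepsilon$ must have $\bar c>13/16$. Then $\sigma_j\bar u_j\le0$ for fewer than $3h/16$ indices $j$. Lemma 7, applied to the signs of the $\bar u_j$, gives
$$N>\frac{h^2}{32\theta^2}\ge\frac{(haR)^2}{32}\ge c\,H^{2d/(d+1)}. \qquad\blacksquare$$

### B.4 Proof of Theorem 5(a)

**Reduction.** Fix a grid plan and a constraint. For the finite chain, define
$$E_BF(x)=\mathbb E[F(x_t)\mid x_s=x]\quad\text{for }B=[s,t),\qquad V_k(x)=\mathbb E[\varphi(x_H)\mid x_k=x].$$
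Let $\bar V_k:\mathcal X\to[0,1]$ be the analogue of $V_k$ without rounding of the states.

Rounding the states moves a trajectory by at most $a\Delta/4$, and so does rounding the controls. Since $\varphi$ is $(4/\Delta)$-Lipschitz:

- $\bar V_k$ is $\Lambda$-Lipschitz, and $|V_k-\bar V_k|\le a$ on the grid.
- The true probability of violating the constraint is at most $V_0(0)$.
- The rounding of a plan with $\mathrm{Risk}_\Delta\le\varepsilon/2$ has $V_0(0)\le\varepsilon/2$.

It therefore suffices to prove that, with probability at least $1-\beta$, for all grid plans and constraints,
$$V_0(0)\le\hat V\le V_0(0)+\varepsilon/2. \tag{9}$$

**The good event.** Condition on the data of the scales below $j$. A variable passed to $U_j$ is then a fixed function of one noise sequence. It is determined by the constraint, the block, the starting state, the $\tau_j$ controls of that block, and at most three tables. There are at most $\exp(C\tau_j\log^2H)$ such choices. For large $C_0$, a union bound shows that (1) holds with $\kappa=\kappa_j$ for all choices at all scales, with probability at least $1-\beta$. We work on this event from now on.

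By induction, $\hat E_BF\ge E_BF$. This is (1) at scale $0$. At higher scales, every candidate in (3) is at least
$$E_{B_1}F_1+E_{B_1}(E_{B_2}F_2-F_1)+E_B(F-F_2)=E_BF.$$
Telescoping in (4) then gives $\hat V\ge V_0(0)$. The upper bound in (9) needs three lemmas.

**Auxiliary result #1: tables focused on one risk level.** Let $\nu_k$ be the law of $\bar V_k(x)$ for $x$ uniform in $\mathcal X$. For $y,y'\in[0,1]$ and $w=|y'-y|$, define
$$\Gamma_k(y,y')=\begin{cases}w\,\nu_k([y-16w,\,y+16w]),&w\ge a,\\0,&w<a.\end{cases}$$

**Lemma 8 (Focused approximation).** *Let $j\le J$, $0\le k\le H$ and $y\in[0,1]$. Let $g:[0,1]\to[-2,2]$ be $2$-Lipschitz. There is $F\in\mathcal F_j$ such that $r=F-g(V_k)$ satisfies, at every grid state,*
$$|r|\le A_j,\qquad r^2\le Ca^2\Big(1+\frac H{\tau_j}\Gamma_k(y,V_k)\Big).$$

*Proof.* Write $\tau=\tau_j$ and $v(w)=\nu_k([y-w,y+w])$. For each $\varrho\in\{1,\frac12,\frac14,\dots\}$ with $\varrho\ge a$, consider the band $\{\varrho/2<|\bar V_k-y|\le\varrho\}$. Let $\delta_\varrho$ be the smallest power of two that is at least $\max\{a,(v(2\varrho)/\tau)^{1/d}\}$.

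If $8\Lambda\delta_\varrho\le\varrho$, list all dyadic cubes of half-side $\delta_\varrho$ that meet the band. On these cubes, $\varrho/4\le|\bar V_k-y|\le2\varrho$. Each has normalized volume $\delta_\varrho^d$, so there are at most $v(2\varrho)/\delta_\varrho^d\le\tau$ of them.

Let $\tilde V(x)$ be the value of $\bar V_k$ at the center of the first listed cube containing $x$, or $y$ if there is none. With $\bar w=|\bar V_k(x)-y|$, we claim that
$$|\tilde V(x)-\bar V_k(x)|\le\min\Big\{\bar w,\ 16\Lambda\big(a+(v(8\bar w)/\tau)^{1/d}\big)\Big\}. \tag{10}$$
If the value comes from a cube of band $\varrho$, the error is at most $\Lambda\delta_\varrho\le\varrho/8\le\bar w$, and $2\varrho\le8\bar w$. Otherwise the error equals $\bar w$. In that case either $\bar w\le a$, or $x$ lies in an unlisted band, so that $\bar w\le\varrho<8\Lambda\delta_\varrho$ and $2\varrho\le4\bar w$. This proves (10).

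For a grid state, let $w=|V_k(x)-y|$. If $w<a$, then $\bar w\le2a$. Otherwise $\bar w\le2w$. Use (10) and the inequality $\min\{\alpha_1,\alpha_2\}\le(\alpha_1\alpha_2^d)^{1/(d+1)}$. In both cases,
$$|\tilde V-V_k|\le17\Lambda a+16\Lambda\min\Big\{\tau^{-1/d},\ \big(\Gamma_k(y,V_k)/\tau\big)^{1/(d+1)}\Big\}.$$

Let $F$ be $g(\tilde V)$ rounded to a multiple of $a$. Since $a\le\tau^{-1/d}$, we get $|r|\le A_j$. For the second bound, $2/(d+1)\le1$ and (2) give
$$(\Gamma/\tau)^{2/(d+1)}\le a^2\Big(1+\frac{\Gamma}{\tau a^{d+1}}\Big)\le a^2\Big(1+\frac{CH}{\tau}\Gamma\Big). \qquad\blacksquare$$

**Auxiliary result #2: concave reserves.** For $g:[0,1]\to\mathbb R$, let $|g|_*$ be the larger of $\sup|g|$ and the Lipschitz constant of $g$.

**Lemma 9 (Reserves).** *For any times $k_1,\dots,k_R$, there are nonnegative, differentiable, concave functions $\psi_0,\dots,\psi_R$ on $[0,1]$ with $|\psi_n|_*\le C\log H$ and the following property. For every $n\in[R]$ and $y\in[0,1]$, there is $\lambda\in(0,1]$ such that the tangent $\ell$ to $\psi_n$ at $y$ satisfies*
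$$\ell-\psi_n\ge\lambda\,\Gamma_{k_n}(y,\cdot)\ \text{ on }[0,1],\qquad \psi_{n-1}(y)-\psi_n(y)\ge\frac1{R\lambda}.$$

*Proof.* Fix $\varrho\in\{1,\frac12,\dots\}$ with $\varrho\ge a$. Consider the continuous functions on $[-4,4]$ that vanish at $\pm4$ and are linear between consecutive multiples of $\varrho$. Let $z_i$ be the interior nodes, and let $c_i(g)$ be the decrease in the slope of $g$ at $z_i$. The map $g\mapsto(c_i(g))_i$ is a linear bijection, and integration by parts gives
$$\langle g,\tilde g\rangle:=\int g'\tilde g'=\sum_ic_i(g)\,\tilde g(z_i).$$

*Step 1: a backward recursion.* Start from $\tilde g_R=0$. For $n=R,\dots,1$, set
$$p_i=\varrho+\nu_{k_n}([z_i-17\varrho,\,z_i+17\varrho]).$$
There are fewer than $8/\varrho$ interior nodes, and each point lies in at most $35$ of these windows. So $\sum_ip_i\le43$. Let $g_n$ maximize
$$\frac1R\sum_ip_i\log c_i(g)-\frac12\langle g-\tilde g_n,\,g-\tilde g_n\rangle$$
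over the functions with all $c_i(g)>0$. A maximizer exists, because the objective tends to $-\infty$ at the boundary and at infinity. By the first-order condition, $\theta_n=g_n-\tilde g_n$ satisfies
$$\theta_n(z_i)=\frac{p_i}{R\,c_i(g_n)}>0 .$$
Set $\tilde g_{n-1}=g_n+\theta_n$.

*Step 2: bounded energy.* Since $\tilde g_n=g_n-\theta_n$,
$$\langle\tilde g_{n-1},\tilde g_{n-1}\rangle-\langle\tilde g_n,\tilde g_n\rangle=4\langle g_n,\theta_n\rangle=\frac4R\sum_ip_i\le\frac{172}R .$$
Hence $\langle\tilde g_0,\tilde g_0\rangle\le172$, and Cauchy–Schwarz gives $\tilde g_0\le30$. Define $g_0\equiv30$. Each $g_n$ is then concave with values in $[0,30]$, and is therefore $30$-Lipschitz on $[-3,3]$. Moreover, $g_{n-1}\ge g_n+\theta_n$.

*Step 3: smoothing.* Let $\psi_n^\varrho(y)$ be the average of $g_n$ over $[y-2\varrho,y+2\varrho]$. Given $n\ge1$ and $y$, let $z_i$ be a node nearest to $y$, and set $\lambda_\varrho=c_i(g_n)/p_i$.

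Within distance $\varrho$ of $y$, the second derivative of $\psi_n^\varrho$ is at most $-c_i(g_n)/(4\varrho)$ almost everywhere. So for $\varrho/2<|y'-y|\le\varrho$, the tangent at $y$ exceeds $\psi_n^\varrho(y')$ by at least
$$\frac{c_i(g_n)\,|y'-y|}{16}\ge\frac{\lambda_\varrho}{16}\,\Gamma_{k_n}(y,y').$$
The averaging window contains $[z_i-\varrho,z_i+\varrho]$. Therefore
$$\psi_{n-1}^\varrho(y)-\psi_n^\varrho(y)\ge\frac{\theta_n(z_i)}4=\frac1{4R\lambda_\varrho}.$$

Finally, take $\psi_n=16\sum_\varrho\psi_n^\varrho+(R-n)/R$ and $\lambda=\min\{1,\min_\varrho\lambda_\varrho\}$. Every tangent gap is nonnegative, every distance in $[a,1]$ is covered by some $\varrho$, and there are $O(\log H)$ values of $\varrho$. The claims follow. ∎

**Auxiliary result #3: the reserves pay for the estimation errors.** Let $\xi\in(0,1]$. For each scale $1\le j\le J$, apply Lemma 9 twice with $R=H/\tau_j$: once to the midpoints of the blocks, and once to their right endpoints. Multiply the resulting functions by $\xi$ and index them by the times $k=n\tau_j$. Call the two families $\psi_k^{j,1}$ and $\psi_k^{j,2}$. For $k$ a multiple of $\tau_j$, define
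$$\Psi_k^j(y)=\xi\Big(y(1-y)+\frac{H-k}H\Big)+\sum_{i=1}^j\big(\psi_k^{i,1}(y)+\psi_k^{i,2}(y)\big).$$
These functions depend on the plan and the true law. They are used only in the analysis.

Each of the $2j+1$ summands has $|\cdot|_*\le\vartheta:=C\xi\log H$, and its tangents have $|\cdot|_*\le2\vartheta$. Choose $\xi=c/\log^2H$ so that $(4J+4)\vartheta\le\varepsilon/2$. Then set $\eta=c'\xi$ for a small constant $c'$.

Within a block started at $x$, write $\mathbb E_x$ for expectation and $\|\cdot\|_x$ for the $L^2$ norm.

**Lemma 10 (Error invariant).** *Let $B=[s,t)$ have scale $j$. Let $\chi$ be concave with $|\chi|_*\le1+4\vartheta(J-j)$, and put $Z_k=(\chi+\Psi_k^j)(V_k)$ for $k\in\{s,t\}$. If $F\in\mathcal F_j$ and $r=F-Z_t$ satisfies $|r|\le A_j$, then for every grid state $x$,*
$$\hat E_BF(x)\le Z_s(x)+\mathbb E_xr+\kappa_j\|r\|_x .$$

*Proof.* The choice of $\xi$ ensures $|\chi+\Psi_k^j|_*\le2$. We use induction on $j$.

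*Base case.* Let $v$ be the variance of $V_t(x_t)$ given $x_s=x$. Its mean is $V_s(x)$. Concavity of $\chi$ and the form of $\Psi^0$ give
$$\mathbb E_xZ_t\le Z_s(x)-\xi v-\xi/H .$$
By (1),
$$\hat E_BF(x)\le\mathbb E_xZ_t+\mathbb E_xr+\kappa_0\big(\|r\|_x+2\sqrt v\big)+6\kappa_0^2 .$$
We have $2\kappa_0\sqrt v\le\xi v+\kappa_0^2/\xi$, and $\kappa_0^2\le\eta^2/H$ by (2). The claim follows if $\eta\le\xi/3$.

*Inductive step.* Let $B$ have scale $j+1$ and midpoint $m$. Write $\kappa=\kappa_{j+1}\le1$, $A=A_j$, $R=H/\tau_{j+1}$ and $y=V_s(x)$. Set $k_1=m$ and $k_2=t$.

*Step 1: choosing the tables.* For $i=1,2$, let $\ell_i$ be the tangent to $\psi_t^{j+1,i}$ at $y$, and let $\gamma_i=\ell_i-\psi_t^{j+1,i}$. By Lemma 9, there are $\lambda_i\in(0,1]$ with
$$\gamma_i\ge\xi\lambda_i\,\Gamma_{k_i}(y,\cdot),\qquad \psi_s^{j+1,i}(y)-\ell_i(y)\ge\frac{\xi}{R\lambda_i}. \tag{11}$$
The functions
$$\chi_1=\chi+\ell_1+\ell_2,\qquad \chi_2=\chi+\psi_t^{j+1,1}+\ell_2$$
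are concave and satisfy the norm bound required at scale $j$.

Use Lemma 8, focused on $y$, to choose $F_i\in\mathcal F_j$ approximating $(\chi_i+\Psi_{k_i}^j)(V_{k_i})$, with error $r_i$. We use these tables in (3). Below, $r_i$ is evaluated at $x_{k_i}$, $r$ at $x_t$, and $\gamma_i$ at $V_{k_i}(x_{k_i})$.

The induction hypothesis on $B_1$, together with (11), gives
$$\hat E_{B_1}F_1(x)\le Z_s(x)-\sum_{i=1}^2\frac\xi{R\lambda_i}+\mathbb E_xr_1+\kappa\|r_1\|_x . \tag{12}$$

*Step 2: bounding the correction.* Apply the induction hypothesis on $B_2$. Since $\chi_2-\chi_1=-\gamma_1$ and $F-F_2=r-r_2-\gamma_2$, we obtain, for all grid states $x_m$ and $x_t$,
$$(\hat E_{B_2}F_2-F_1)(x_m)+(F-F_2)(x_t)\le\Xi-\gamma_1-\gamma_2,$$
where
$$\Xi=r-r_1-r_2+\mathbb E_{x_m}r_2+\kappa\|r_2\|_{x_m}.$$
This variable satisfies
$$|\Xi|\le5A,\qquad \mathbb E_x\Xi\le\mathbb E_xr-\mathbb E_xr_1+\kappa\|r_2\|_x,\qquad \|\Xi\|_x\le\|r\|_x+\|r_1\|_x+3\|r_2\|_x .$$

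Let $\bar\gamma_i=\min\{\gamma_i,A\}$. Because $\Xi-\bar\gamma_1-\bar\gamma_2\ge-7A$, the clipped variable of (3) obeys
$$-7A\le\Phi\le\Xi-\bar\gamma_1-\bar\gamma_2 .$$
So $\Phi$ has range at most $12A$, and $S=\Xi-\Phi$ lies in $[\bar\gamma_1+\bar\gamma_2,\,12A]$. In particular,
$$\kappa\|S\|_x\le\kappa\sqrt{12A\,\mathbb E_xS}\le\tfrac12\mathbb E_xS+6\kappa^2A .$$
By (1),
$$U_{j+1}(\Phi)\le\mathbb E_x\Xi+\kappa\|\Xi\|_x+18\kappa^2A-\tfrac12\mathbb E_x(\bar\gamma_1+\bar\gamma_2).$$
Add (12). The terms $\mathbb E_xr_1$ cancel, and it remains to show that, for $i=1,2$,
$$4\kappa\|r_i\|_x+9\kappa^2A\le\tfrac12\mathbb E_x\bar\gamma_i+\frac\xi{R\lambda_i}. \tag{13}$$

*Step 3: paying for the errors.* From $a^d=1/\tau_J$ and (2),
$$\kappa a=\eta\,\tau_{j+1}a^{d+1}\le\frac\eta R,\qquad \frac{\kappa A}a=140\Lambda\eta\Big(\frac{\tau_j}{\tau_J}\Big)^{1-1/d}\le C\eta .$$
Hence $\kappa^2A\le C\eta/R$. By the arithmetic–geometric mean inequality,
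$$4\kappa\|r_i\|_x\le\frac{\kappa\lambda_i}a\,\mathbb E_xr_i^2+\frac{4\eta}{R\lambda_i}.$$
The two bounds of Lemma 8, followed by (11), give pointwise
$$\frac{\kappa\lambda_i}a\,r_i^2\le\frac{C\eta}R+C\eta\min\big\{\lambda_i\Gamma_{k_i}(y,V_{k_i}),\,A\big\}\le\frac{C\eta}R+\frac{C\eta}\xi\,\bar\gamma_i .$$
Since $\lambda_i\le1$, the left side of (13) is at most
$$\frac{C\eta}{\xi}\,\mathbb E_x\bar\gamma_i+\frac{C\eta}{R\lambda_i}.$$
The constant $C$ does not depend on $j$ or $H$. So (13) holds when $c'=\eta/\xi$ is small enough. ∎

**Conclusion of the proof.** Take $\chi(y)=y$ and $Z_k=V_k+\Psi_k^J(V_k)$. By Lemma 8, there are tables $F^{(k)}\in\mathcal F_J$ with $|F^{(k)}-Z_k|\le A_J$. By Lemma 10, each block contributes at most $3A_J$ to (4). The last term of (4) is at most $A_J$, because $Z_H\ge\varphi$. Therefore
$$\hat V\le Z_0(0)+\Big(\frac{3H}{\tau_J}+2\Big)A_J\le V_0(0)+(2J+1)\vartheta+\frac\varepsilon4\le V_0(0)+\frac\varepsilon2 .$$
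This proves (9).

Finally, by (2) and $\eta\ge c/\log^2H$, the number of samples used is
$$\sum_{j=0}^J\tau_jn_j\le C\,(J+1)\,\frac{\tau_J^2\log^2H}{\eta^2}\le C\,H^{2d/(d+1)}\log^7H . \qquad\blacksquare$$
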